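# The Approximation Threshold of Set Cover in Two-Party and Multi-Party Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the approximability of Set Cover depends on the way its $m$ sets are distributed among a fixed number of computationally unbounded parties. On $n$ elements, two parties can deterministically achieve ratio $\frac12\log_2 n+1\approx 0.72\ln n$ with $O(n\log mn)$ bits. This beats the greedy protocol and shows that the constant in Nisan's 2002 lower bound is tight. More generally, suppose that the sets are split into shards and each party holds some, but not all, of the shards. The best ratio attainable with $\mathrm{poly}(n,\log m)$ bits is $(1\pm o(1))\log_\gamma n$, where $\gamma=(\tau/(\tau-1))^\tau$ and $\tau$ is the fractional number of parties needed to see every shard.

We also study deterministic protocols below this threshold, for $m\ge 2n$. If no shard is shared and $n/\gamma^\alpha$ is at least a suitable multiple of $\alpha\log m$, then $\alpha$-approximation costs $mn/\gamma^\alpha$ bits, up to a factor $O(\alpha)$. For $\log m=o(n)$, constant approximation costs $\Omega(mn)$ bits under every fixed distribution of shards, including number-on-forehead.

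## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal E=[n]$ and sets $S_1,\dots,S_m$ whose union is $\mathcal E$. One seeks a covering subfamily of minimum size, which we denote by OPT. Demaine, Indyk, Mahabadi and Vakilian [6] studied the problem for a stream, for two parties, and for many parties with a coordinator. They obtained essentially the same guarantee in all three models. They also proved that two parties need $\Omega(mn)$ bits for a deterministic constant approximation. Their appendix mentions, but does not study, the number-on-forehead model, in which the inputs overlap.

This leaves a basic question: *does it matter how the sets are distributed?* To state it, we split the sets into $t$ *shards* and give each of $p$ parties a *view* $P_j\subsetneq[t]$. Party $j$ knows all sets in the shards of $P_j$, and every shard belongs to some view. We call the list of views a *layout*. Three cases are of particular interest.

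1. *Two-party model:* Alice and Bob hold one shard each.
2. *Disjoint layout:* there are $p$ shards and $P_j=\{j\}$. This is the multi-party model of [6], and its lower bounds carry over to streaming.
3. *Number-on-forehead layout:* there are $p$ shards and $P_j=[p]\setminus\{j\}$.

Previous and new bounds are listed in Figure 1. Nisan [17] showed that polynomial communication suffices for ratio $\ln n$, but not for ratio $(\frac12-\varepsilon)\log n$. (Logarithms are binary unless marked otherwise.) Later work [4,6,12] concerned randomized algorithms with $\tilde O(mn^\delta)$ space and ratios that are small or attained in few passes. It led to the nearly tight bounds of Assadi [1] and of Assadi and Sundaresan [2]. To our knowledge, the gap between Nisan's two constants has remained open for every fixed number of parties.

| Result | Layout | Ratio | Bits | Type |
|---|---|---|---|---|
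| [17] | disjoint | $\ln n$ | $\mathrm{poly}(n)$ | deterministic protocol |
| [17] | two-party | $(\frac12-\varepsilon)\log n$ | $\Omega(m)$ | randomized lower bound |
| [6] | two-party | $O(1)$ | $\Omega(mn)$ | deterministic lower bound |
| [1] | two-party | $\alpha=o(\frac{\log n}{\log\log n})$ | $\tilde\Omega(mn^{1/\alpha})$ | randomized lower bound |
| Theorem 1 | any | $\log_\gamma n+1$ | $O(n\log mn)$ | deterministic protocol |
| Theorem 1 | any | $(1-\varepsilon)\log_\gamma n$ | $\Omega(\sqrt m)$ | randomized lower bound |
| Theorem 2 | disjoint | $\alpha$ | $O(mn/\gamma^\alpha)$ | deterministic protocol |
| Theorem 2 | disjoint | $\alpha$ | $\Omega(mn/(\alpha\gamma^\alpha))$ | deterministic lower bound |
| Theorem 3 | any | $\alpha$ | $mn/2^{O(\alpha)}$ | deterministic lower bound |

**Fig. 1.** Known and new bounds for a fixed layout. The theorems give the ranges of $m$ and $\alpha$.

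**Our results.** The threshold depends on one number, the *fractional cover number* of the layout:
$$\tau=\min\Big\{\sum_j y_j\ :\ y\ge0,\ \sum_{j:\,v\in P_j}y_j\ge1\text{ for every shard }v\Big\}.$$
No party sees everything, so $\tau>1$. Put
$$\beta=1/\tau,\qquad \gamma=(1-\beta)^{-1/\beta}>e .$$
We prove that $\log_\gamma n$ is the approximation threshold for polynomial communication, up to an additive $O(\log\log n)$ (Theorem 1). Some values follow.

| Layout | $\gamma$ | Threshold |
|---|---|---|
| two parties | $4$ | $0.721\ln n$ |
| three disjoint parties | $27/8$ | $0.822\ln n$ |
| $p$ disjoint parties | $(p/(p-1))^p$ | tends to $\ln n$ as $p$ grows |
| three parties, number-on-forehead | $3^{3/2}$ | $0.607\ln n$ |
| $p$ parties, number-on-forehead | $p^{p/(p-1)}$ | $(1-1/p)\log_p n$ |

For disjoint layouts, $\gamma$ also governs the deterministic cost below the threshold (Theorem 2). Take $m\ge2n$ polynomial in $n$ and ratio $c\ln n$, with $c>0$ constant. Two parties then need $\tilde\Theta(mn^{1-c\ln4})$ bits if $c<1/\ln 4$. A deterministic streaming algorithm with polylogarithmically many passes needs $\tilde\Theta(mn^{1-c})$ bits if $c<1$ (Corollary 1). The two models are therefore different for Set Cover.

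Overlap makes the hard instances of [6] easy. Those instances encode sparse set disjointness, which three number-on-forehead parties solve with $O(m)$ bits: one party marks the members of the first set that lie in the second, and another compares them with the third. Nevertheless, we prove the $\Omega(mn)$ bound for every fixed layout when $\log m=o(n)$ (Theorem 3). The restriction to fixed layouts is needed. Appendix A shows that about $\delta\log n$ number-on-forehead parties can deterministically achieve ratio $O(1/\delta)$ with $\tilde O(mn^{O(\delta)})$ bits, for $m\ge n$.

We leave open the factor $O(\alpha)$ in Theorem 2 and the exact base of the exponential in Theorem 3.

**Our techniques.** Our protocol is greedy, but it adds a whole *block* of one party's sets at a time and measures progress logarithmically. Suppose that Alice's part of an optimal cover accounts for a fraction $x$ of the uncovered elements. Her part leaves at most a fraction $1-x$ uncovered, and Bob's leaves at most $x$. Since $x(1-x)\le1/4$, one of the two parts reduces the logarithm of the number of uncovered elements by at least $(\ln 4)/\mathrm{OPT}$ per set. The usual greedy step guarantees only about $1/\mathrm{OPT}$. A fractional cover extends this argument to any layout, and the dual linear program yields matching hard instances.

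The number of parties is known to affect welfare maximization [8] and one-way submodular maximization [9]. The protocols in [9] also use a party's best subfamilies of several sizes.

Our lower bounds draw on several earlier ideas.

- The set systems are a variant of Feige's partition systems [7], which generalize the systems of Lund and Yannakakis [15] used in [6,17].
- For two parties, the lower bound in Theorem 2 is essentially what the argument of [6] gives when its constants are tracked. For more parties we use the thickness method of Raz and McKenzie [19], in the form that Loff and Mukhopadhyay [14] developed for two-party equality.
- Theorem 3 uses generalized inner product over algebraic geometry codes. Wang, Wang and Wu [22] recently used this combination to separate randomized from nondeterministic number-on-forehead communication. We need a bound for $\Theta(m)$ simultaneous copies, which we get from a correlation argument like that of Rao and Yehudayoff [18].

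**Preliminaries.** The parties write on a shared blackboard, and the cost is the worst-case number of bits written. Up to constant factors this is the coordinator model of [6], which charges a broadcast once. The assignment of indices to shards is public, and empty or repeated sets are allowed. The final board must determine the output. Local computation is unrestricted. Randomized protocols use public coins and err with probability at most $1/3$. Hidden constants may depend on the layout unless they are called absolute. All our lower bounds hold even for approximating the value OPT.

## 2 A Block Greedy Protocol

This section proves the first part of our main theorem. The second part is proved in Section 3.1.

**Theorem 1 (Main Theorem).** *Fix a layout and let $n\ge2$.*

*(a) There are deterministic protocols with $O(\log n)$ rounds and $O(n\log mn)$ bits that achieve the ratios $\log_\gamma n+1$ and $\log_\gamma(n/\log n)+2$.*

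*(b) There is a constant $c_0$ such that, whenever $m\ge2n$, $\alpha\ge1$ and $n/\gamma^\alpha\ge c_0\alpha\ln m$, every randomized $\alpha$-approximation protocol uses $\Omega(\sqrt m)$ bits. For a disjoint layout the bound is $\Omega(m)$.*

For example, taking $m=\lceil2^{n^\varepsilon}\rceil$ with $0<\varepsilon<1/2$ shows that ratio $(1-2\varepsilon)\log_\gamma n$ requires $2^{\Omega(n^\varepsilon)}$ bits. For a constant $c\ge2$ and $m=\lceil n^{3c}\rceil$, the best ratio attainable with $n^c$ bits lies between $\log_\gamma(n/\log^2n)-O(1)$ and $\log_\gamma(n/\log n)+2$.

### 2.1 Choosing a Block

The protocol has a real parameter $u\in[1,n]$ and keeps the set $U$ of uncovered elements public.

**Definition 1.** A *block* is a family $B$ of sets all known to one party. Write $U_B=U\setminus\bigcup_{S\in B}S$. The block is *admissible* if $|U_B|\le(1-\beta^2/2)|U|$. Its *gain* is
$$g(B)=\ln\frac{|U|}{\max\{|U_B|,\ u/\gamma\}}.$$

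The truncation at $u/\gamma$ keeps the last block from being too expensive. Admissibility keeps the number of rounds small.

**Lemma 1 (Block Lemma).** *If $|U|\ge u$, some admissible block satisfies $g(B)/|B|\ge(\ln\gamma)/\mathrm{OPT}$.*

*Proof.* Fix an optimal cover $\mathcal O$. Suppose first that some block $B\subseteq\mathcal O$ has $|U_B|\le|U|/\gamma$. It is admissible because $1/\gamma<1/2$. It also has $g(B)\ge\ln\gamma$ and $|B|\le\mathrm{OPT}$, so we are done.

Otherwise, every block $B\subseteq\mathcal O$ has $|U_B|>|U|/\gamma\ge u/\gamma$, and its gain is not truncated. Assign each element of $U$ to one set of $\mathcal O$ that contains it. Let $x(B)$ be the fraction of $U$ assigned to sets of $B$. Then $|U_B|\le(1-x(B))|U|$ and $x(B)<1$. By convexity,
$$g(B)\ge-\ln(1-x(B))\ge\varphi(x(B)),\qquad\text{where}\quad\varphi(x)=-\ln(1-\beta)+\frac{x-\beta}{1-\beta}.$$

We now draw a random block. Let $y$ be an optimal fractional cover, and choose party $j$ with probability $y_j/\tau$. Each $S\in\mathcal O$ is known to the chosen party with some probability $\pi_S\ge\beta$. If it is known, put it in $B$ with probability $\beta/\pi_S$.

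Every set of $\mathcal O$ now belongs to $B$ with probability exactly $\beta$. Hence $\mathbb E|B|=\beta\,\mathrm{OPT}$ and $\mathbb E\,x(B)=\beta$. Since $\varphi$ is affine,
$$\mathbb E\,\varphi(x(B))=-\ln(1-\beta)=\frac{\ln\gamma}{\mathrm{OPT}}\;\mathbb E|B|.$$
Some outcome therefore satisfies $\varphi(x(B))\ge|B|(\ln\gamma)/\mathrm{OPT}\ge0$. The inequality $\varphi(x(B))\ge0$ says that
$$x(B)\ge\beta+(1-\beta)\ln(1-\beta)=\sum_{i\ge2}\frac{\beta^i}{i(i-1)}\ge\frac{\beta^2}2 .$$
So this block is nonempty and admissible, and it has the required gain. □

### 2.2 Our Protocol

> **Block-Greedy**$(u)$
>
> Let $U\leftarrow\mathcal E$.
>
> **While** $|U|\ge u$:
> 1. Each party finds its admissible block maximizing $g(B)/|B|$, if it has one, and writes $|B|$ and $|U_B|$.
> 2. The first party with the largest ratio writes the indices in its block $B$ and the elements of $U\setminus U_B$.
> 3. Add $B$ to the solution and let $U\leftarrow U_B$.
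>
> **If** $U\ne\emptyset$, reveal the projections of the sets on $U$ and add a minimum cover of $U$.

**Fig. 2.** The protocol for an arbitrary layout.

**Lemma 2.** *Block-Greedy$(u)$ has ratio at most $\log_\gamma(n/u)+2$. For $u=1$ its ratio is at most $\log_\gamma n+1$.*

*Proof.* Every iteration except the last leaves at least $u$ elements, so its gain is $\ln(|U|/|U_B|)$. The last gain is at most $\ln(\gamma|U|/u)$. The gains therefore sum to at most $\ln(\gamma n/u)$. By Lemma 1, the chosen blocks contain at most $(\log_\gamma(n/u)+1)\mathrm{OPT}$ sets in total. The final step adds at most OPT sets, and it adds none if $u=1$. □

**Lemma 3.** *Block-Greedy$(u)$ uses $O(\log n)$ rounds and $O(n\log mn+\min\{mu,2^u\})$ bits.*

*Proof.* Admissibility bounds the number of iterations by $1+2\tau^2\ln n$. A party's best block contains no set that is redundant on $U$, since removing that set would increase the ratio. Thus $|B|\le|U\setminus U_B|$. Step 1 costs $O(p\log n)$ bits per iteration. Over the whole run, Step 2 writes at most $n$ indices and $n$ elements.

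The final step can be done in two ways. The first holder of each set can write its projection, for a total of $m|U|\le mu$ bits. Alternatively, each party can write a table of $2^{|U|}$ bits showing which projections it has. In the second case, the holders of the chosen projections then write at most $n$ indices. □

Theorem 1(a) follows from Lemmas 2 and 3 with $u=1$ and $u=\log n$. The proofs of Lemmas 1 and 2 also apply to positively weighted sets, with $|B|$ replaced by the weight of $B$.

## 3 Lower Bounds

We first construct the set systems needed for Theorems 1(b) and 2. A *$k$-coloring* is a map $\chi:\mathcal E\to[k]$. Its *classes* are the $k$ sets $\chi^{-1}(c)$.

**Lemma 4.** *Let $k,N$ be positive integers, let $\alpha\ge1$, and suppose that*
$$w:=n/\gamma^\alpha>8\alpha k\ln(2kN).$$
*There are $N$ $k$-colorings with the following property. Any cover that consists of singletons, empty sets, and at most $\beta k$ classes of each coloring has more than $\alpha k$ sets.*

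*Proof.* Choose all colors independently and uniformly, and put $r=\lfloor\alpha k\rfloor$. Consider at most $r$ classes, of which $b_i\le\beta k$ come from coloring $i$. Concavity of the logarithm gives $1-x\ge\gamma^{-x}$ for $0\le x\le\beta$. So each element is independently left uncovered with probability
$$\prod_i(1-b_i/k)\ge\gamma^{-r/k}\ge\gamma^{-\alpha}.$$
By the Chernoff bound, the probability that at most $w/2$ elements are uncovered is at most $e^{-w/8}$. There are at most $(2kN)^r<e^{w/8}$ choices of classes. Hence, for some colorings, every such choice leaves more than $w/2>r$ elements uncovered. No $r$ singletons can cover these. □

Each reduction below creates at most $m/2$ sets that depend on the inputs. We add the $n\le m/2$ singletons to make the instance feasible, and pad it with empty sets.

### 3.1 Randomized Protocols

We use two known bounds for deciding whether $Z^1,\dots,Z^p\subseteq[N]$ have a common element.

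- If party $j$ sees every set except $Z^j$, the randomized cost is $\Omega(\sqrt N/(2^pp))$ [20].
- If party $j$ sees only $Z^j$, the randomized cost is $\Omega(N/p)$ [11]. This holds under the promise that the sets are pairwise disjoint apart from at most one element common to all of them.

*Proof of Theorem 1(b).* By linear programming duality, there are rational numbers $z_v\ge0$ with $\sum_vz_v=\tau$ and $\sum_{v\in P_j}z_v\le1$ for every $j$. Choose a positive integer $k$ for which all $kz_v/\tau$ are integers. Distribute $k$ colors among the shards, giving $kz_v/\tau$ of them to shard $v$. Every view then contains at most $\beta k$ colors.

Put $N=\lfloor m/2k\rfloor$ and $c_0=9k$. Lemma 4 provides colorings $\chi_1,\dots,\chi_N$. Given $Z^1,\dots,Z^p$, create one set for each $i\in[N]$ and each color $c$, and place it in the shard $v$ that owns $c$. The set is $\chi_i^{-1}(c)$ if
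$$i\in Z^j\quad\text{for every }j\text{ with }v\notin P_j,$$
and it is empty otherwise. The shards in $P_j$ do not depend on $Z^j$. So the $j$th number-on-forehead party can simulate party $j$.

If some $i$ belongs to every $Z^j$, all classes of $\chi_i$ are present and $\mathrm{OPT}\le k$. Otherwise, for each $i$ there is a $j$ with $i\notin Z^j$. All classes of $\chi_i$ that are present then lie in shards of $P_j$, so there are at most $\beta k$ of them. Lemma 4 gives $\mathrm{OPT}>\alpha k$. An $\alpha$-approximation thus decides disjointness and costs $\Omega(\sqrt m)$ bits.

For the disjoint layout take $k=p$, so that $\beta k=1$. Give party $j$ the class $\chi_i^{-1}(j)$ for each $i\in Z^j$. Under the promise above, the same two cases arise. The cost is $\Omega(m/p^2)$, with an absolute constant. □

### 3.2 Deterministic Protocols for Disjoint Layouts

**Theorem 2.** *Consider the disjoint layout with $p\ge2$ parties, so that $\gamma=(p/(p-1))^p$. Suppose that $m\ge2n$, $\alpha\ge1$ and $n/\gamma^\alpha\ge208\,\alpha p\ln m$. Every deterministic $\alpha$-approximation protocol uses*
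$$\Omega\Big(\frac{mn}{\alpha p^2\gamma^\alpha}\Big)$$
*bits, with an absolute constant. For fixed $p$, there is such a protocol with $O(mn/\gamma^\alpha)$ bits.*

**Definition 2 (Agreement Problem).** In Agreement$(M,Q)$, party $j$ holds $x^j\in[Q]^M$. The answer is *yes* if $x^1_i=\dots=x^p_i$ for some $i$. It is *no* if, for every $i$, the $p$ values $x^j_i$ are distinct. One of these cases is promised.

**Lemma 5.** *If $Q\ge(32pM^2)^4$, every deterministic protocol for Agreement$(M,Q)$ uses at least $\frac14M\log Q$ bits.*

*Proof.* Put $d=\lceil pM\ln Q\rceil$ and $D=4Md$. Since $\ln Q\le4Q^{1/4}$, we have $D\le\sqrt Q$.

For $I\subseteq[M]$, a *line in direction $i\in I$* is a subset of $[Q]^I$ obtained by fixing all coordinates except $i$. Call a nonempty $X\subseteq[Q]^I$ *thick* if every line that meets $X$ contains at least $d$ of its points. Write $X_{-i}$ for the projection of $X$ that deletes coordinate $i$. Projections of thick sets are thick.

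We walk down the protocol tree. Let $A_1\times\dots\times A_p$ be the set of inputs that reach the current node. We maintain a set $I$, a thick set $X\subseteq[Q]^I$, and maps $\pi_i:[Q]\to[p]$ for $i\notin I$, subject to the following invariant.

> For every $z\in X$ and every party $j$, there is a *witness* $x\in A_j$ that agrees with $z$ on $I$ and has $\pi_i(x_i)=j$ for all $i\notin I$.

Initially $I=[M]$ and $X=[Q]^M$. We use two operations and track the potential $\Phi=|I|\log Q-\log|X|$. It is nonnegative and starts at $0$.

*Eliminating a coordinate $i\in I$.* Choose $\pi_i$ at random. Consider a line in direction $i$ that meets $X$. The probability that $\pi_i$ misses some value on the points of $X$ in this line is at most $pe^{-d/p}\le pQ^{-M}$. There are at most $Q^{M-1}$ such lines and $p<Q$, so some $\pi_i$ takes all $p$ values on each of them. Fix this map, delete $i$ from $I$, and replace $X$ by $X_{-i}$. The invariant is preserved.

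Elimination is always possible. If $|X|<D|X_{-i}|$, it decreases $\Phi$ by at least $\frac12\log Q$.

*Following a bit.* Suppose that $|X|\ge D|X_{-i}|$ for all $i\in I$ and that party $j$ speaks next. Fix a witness in $A_j$ for each $z\in X$. Follow the bit sent by at least half of these witnesses, and keep only the corresponding points $z$. Then, as long as some line contains at least one but fewer than $d$ remaining points, delete those points.

Each line is emptied at most once, so these deletions remove at most $d\sum_{i\in I}|X_{-i}|\le|X|/4$ points. The result is thick and has at least $|X|/4$ points. The invariant is preserved, and $\Phi$ increases by at most $2$.

While $I\ne\emptyset$ and the node is not a leaf, eliminate a coordinate with $|X|<D|X_{-i}|$ if there is one, and otherwise follow a bit.

Suppose that we reach a leaf with $I\neq\emptyset$. The $p$ witnesses of any $z\in X$ form a yes-input at this leaf. Now eliminate all remaining coordinates. The resulting witnesses satisfy $\pi_i(x^j_i)=j$ for all $i,j$, so they form a no-input at the same leaf. This is a contradiction.

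The walk therefore ends with $I=\emptyset$. If it followed $b$ bits, then $0\le2b-\frac12M\log Q$. □

*Proof of Theorem 2.* Put $w=n/\gamma^\alpha$, $M=\lfloor m/2p\rfloor$ and $Q=\lfloor e^{w/(16\alpha p)}\rfloor$. The hypotheses give $M\ge1$ and $Q\ge m^{12}\ge(32pM^2)^4$. Since $2pM\le m<Q$, they also give
$$8\alpha p\ln(2pMQ)<16\alpha p\ln Q\le w .$$
Apply Lemma 4 with $k=p$ and $N=MQ$, and name the colorings $\chi_{i,a}$ for $i\in[M]$ and $a\in[Q]$.

Given an input to Agreement$(M,Q)$, party $j$ takes class $j$ of $\chi_{i,x^j_i}$ for every $i$. On a yes-input, all classes of some coloring are present and $\mathrm{OPT}\le p$. On a no-input, at most one class of each coloring is present, so $\mathrm{OPT}>\alpha p$. By Lemma 5 the cost is at least $\frac14M\log Q=\Omega(mw/(\alpha p^2))$.

For the upper bound with $\alpha\ge2$, run Block-Greedy$(\gamma^2w)$. Its ratio is at most $\alpha$ and its cost is $O(mw+n\log mn)=O(mw)$. For $\alpha<2$, write the entire input. □

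**Corollary 1.** *There is an absolute constant $c_1$ for which the following holds. Let $m\ge2n$, $\alpha\ge1$ and $n/e^\alpha\ge c_1\alpha^2\ln m$. For every deterministic streaming $\alpha$-approximation algorithm, the product of passes and space is $\Omega(mn/(\alpha^4e^\alpha))$. Conversely, $O(\alpha\log n)$ passes and $O(mn/e^\alpha)$ space suffice deterministically.*

*Proof.* Take $p=\lceil\alpha\rceil+1\le3\alpha$. Then $\gamma^\alpha\le e^{\alpha p/(p-1)}\le e^{\alpha+1}$. The parties simulate a pass by writing $p$ memory states, so Theorem 2 gives the lower bound.

For the upper bound, store the input if $\alpha\le3$. Otherwise use the standard thresholded greedy algorithm [5]. In pass $i$, take each set that covers at least $n/(1+1/\alpha)^i$ new elements. Stop as soon as at most $ne^{3-\alpha}$ elements remain, which takes $O(\alpha\log n)$ passes.

Each chosen set covers at least a fraction $1/((1+1/\alpha)\mathrm{OPT})$ of the remaining elements. So at most $(1+1/\alpha)(\alpha-3)\mathrm{OPT}+1\le(\alpha-1)\mathrm{OPT}$ sets are chosen. One more pass stores all projections on the remaining elements, which we then cover optimally. □

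Under the same hypotheses, the proof of Theorem 1(b) gives $\Omega(m/\alpha^3)$ for randomized streaming. This is the Set Cover analogue of a bound of McGregor and Vu [16] for maximum coverage. For polynomial $m\ge 2n$, ratio $0.9\ln n$ thus costs two parties only $\tilde O(n)$ bits, while passes times space must be $\tilde\Omega(m)$.

### 3.3 Deterministic Protocols for Arbitrary Layouts

**Theorem 3.** *For every layout there is a constant $\lambda>1$ such that, whenever $m\ge2n$, $\alpha\ge1$ and $n/\lambda^\alpha\ge\ln m$, every deterministic $\alpha$-approximation protocol uses $\Omega(mn/\lambda^\alpha)$ bits.*

Every party misses one of the $t$ shards, so it can be simulated by one of $t$ number-on-forehead parties. It suffices to treat that layout.

Fix a power of two $\ell\ge6t+2$, and put $q=\ell^2$. We use two facts about function fields.

- For each $s=\ell^i$ with $i\ge1$, there is a function field over $\mathbb F_q$ with genus at most $s$ and at least $(\ell-1)s$ rational places [10].
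- A function field of genus $g$ over $\mathbb F_q$ has a place of degree $r$ if $2g+1\le q^{(r-1)/2}(\sqrt q-1)$ [21, Corollary 5.2.10].

Take a field as in the first fact. Fix a rational place $P_\infty$ and a place $R$ of degree $s$, which exists by the second fact. Define the Riemann–Roch spaces $L=\mathcal L(3sP_\infty)$ and $L'=\mathcal L(3tsP_\infty)$, and put $H=q^s$. We need three properties.

1. We have $|L|\le H^4$ and $|L'|\le H^{4t}$. A product of $t$ members of $L$ lies in $L'$.
2. Evaluation at $R$ is a linear map from $L$ onto $\mathbb F_H$. Indeed, its kernel is $\mathcal L(3sP_\infty-R)$, which has codimension $s$ by Riemann–Roch.
3. A nonzero member of $L'$ vanishes on at most half of the rational places other than $P_\infty$. Indeed, it has at most $3ts$ zeros, and there are at least $6ts$ such places.

Put $T=2^t(4t+2)$. For $a=(a^1,\dots,a^t)\in(L^T)^t$, define
$$F(a)=\sum_{h=1}^T\prod_{v=1}^ta^v_h\in L'.$$
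Let $K$ be a most frequent value of $F$, so that $\Pr_a[F(a)=K]\ge H^{-4t}$.

**Lemma 6.** *Let $a_1,\dots,a_M\in(L^T)^t$, and let party $v$ see everything except $a_1^v,\dots,a_M^v$. Deciding deterministically whether $F(a_i)\neq K$ for all $i$ requires at least $M\log H$ bits.*

*Proof.* Let $\psi(a)=(-1)^{\mathrm{Tr}(F(a)(R))}$, with the trace taken from $\mathbb F_H$ to $\mathbb F_2$, and let $\Psi=\prod_i\psi(a_i)$. Write $x^v=(a^v_1,\dots,a^v_M)$.

Recall that a *cylinder intersection* is an intersection of $t$ sets, the $v$th of which does not depend on $x^v$. The standard Cauchy–Schwarz bound [3] says that every cylinder intersection $Y$ satisfies
$$|\mathbb E[1_Y\Psi]|^{2^{t-1}}\le\mathbb E\,\Big|\mathbb E_{x^t}\prod_{\omega\in\{0,1\}^{t-1}}\Psi(x^{1,\omega_1},\dots,x^{t-1,\omega_{t-1}},x^t)\Big|.$$
The outer expectation is over independent uniform copies $x^{v,0},x^{v,1}$ for $v<t$.

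The inner expectation is zero unless
$$\prod_{v<t}\big(a^{v,0}_{i,h}+a^{v,1}_{i,h}\big)(R)=0\quad\text{for all }i\in[M],\ h\in[T].$$
By property 2, this event has probability at most $(t/H)^{MT}\le H^{-MT/2}$. Therefore
$$|\mathbb E[1_Y\Psi]|\le H^{-(4t+2)M}.\tag{1}$$

Taking $M=1$ and $Y$ to be the whole space gives $|\mathbb E\psi|\le H^{-4t-2}$. Since $\psi$ is constant on the event $F=K$,
$$|\mathbb E[1_{F\ne K}\,\psi]|\ge H^{-4t}-H^{-4t-2}\ge H^{-4t-1}.$$
Let $f$ be the indicator that $F(a_i)\ne K$ for all $i$. By independence, $|\mathbb E[f\Psi]|\ge H^{-(4t+1)M}$. A $b$-bit protocol expresses $f$ as a sum of at most $2^b$ indicators of cylinder intersections. Comparison with (1) gives $2^b\ge H^M$. □

*Proof of Theorem 3.* Put
$$\eta=\tfrac12q^{-tT},\qquad c_2=9t(1+4\ell tT\ln q),\qquad\lambda=2c_2\eta^{-t},\qquad w=n/\lambda^\alpha .$$
Let $M=\lfloor m/2t\rfloor$, and choose $s=\ell^i$ with $i\ge1$ and $w\le s\le\ell w$.

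For each element $e$ and each $i\in[M]$, make two random choices, independently for different pairs $(e,i)$. First choose a uniform rational place $P_{e,i}\ne P_\infty$. Then choose $b_{e,i}\in(\mathbb F_q^T)^t$ uniformly among the tuples $b$ with $\sum_h\prod_vb^v_h\ne K(P_{e,i})$. On input $a_1,\dots,a_M$, shard $v$ receives the sets
$$S_{i,v}=\{e:\ a_i^v(P_{e,i})\ne b^v_{e,i}\},\qquad i\in[M].$$

The sets $S_{i,1},\dots,S_{i,t}$ all miss $e$ exactly when $a_i(P_{e,i})=b_{e,i}$. If $F(a_i)=K$, this never happens, and $\mathrm{OPT}\le t$. If $F(a_i)\ne K$, property 3 shows that it happens with probability at least $\eta$.

Put $r=\lfloor\alpha t\rfloor$. Consider at most $r$ distinct indices $i$, together with values $a_i$ satisfying $F(a_i)\ne K$. Each element independently avoids all their sets with probability at least $\eta^{\alpha t}$. The expected number of such elements is at least
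$$\mu:=n\eta^{\alpha t}=(2c_2)^\alpha w\ge c_2\alpha w .$$
The logarithm of the number of choices of indices and values is at most
$$r\ln(2MH^{4tT})\le\alpha t(\ln m+4stT\ln q)\le c_2\alpha w/9<\mu/8 .$$
By the Chernoff and union bounds, we can fix all $P_{e,i}$ and $b_{e,i}$ so that every such choice leaves more than $\mu/2>r$ elements uncovered.

Consequently, if $F(a_i)\ne K$ for all $i$, then $\mathrm{OPT}>\alpha t$, even with the singletons present. An $\alpha$-approximation thus solves the problem of Lemma 6, and costs at least $M\log H\ge Mw=\Omega(mn/\lambda^\alpha)$ bits. □

## A Deterministic Element Sampling with Many Overlapping Parties

Element sampling [6] needs randomness because nobody can check that a sample represents the whole instance. A party can, however, find a sample that represents its own view. We combine such samples by approximate inclusion–exclusion [13].

**Theorem 4.** *In the number-on-forehead layout with $t\ge3$ parties, for every integer $h\ge1$, there is a deterministic $(4h+1)$-approximation protocol using*
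$$mn/2^{(t-2)h}+h\,2^{O(t)}\,\tilde O(m+n)$$
*bits. The hidden constants are absolute.*

*Proof.* Suppose first that we are given $k\ge\mathrm{OPT}$. We describe a phase that chooses at most $2k$ sets and shrinks the number $u>0$ of uncovered elements by a factor $2^{t-2}$.

*Large sets.* While some set covers at least $u/k$ new elements, take it and announce those elements. This selects at most $k$ sets. Let $U$ be the remaining elements. If $|U|\le u/2^t$, the phase is over. Otherwise, every set contains at most a fraction $2^t/k$ of $U$.

*Samples.* Each party finds a sequence of $\rho=\lceil9^tk\ln(4m+4)\rceil$ elements of $U$ with two properties.

1. For every family of at most $k$ sets in its view, the uncovered fractions of the sequence and of $U$ differ by at most $3^{-t}$.
2. There are at most $2m\rho2^t/k$ incidences between positions of the sequence and sets in its view.

A random sequence violates the first property with probability less than $1/2$, by Hoeffding's inequality and a union bound. It violates the second with probability at most $1/2$, by Markov's inequality. So the party can find such a sequence by exhaustive search. It writes the list of incidences, using $2^{O(t)}\tilde O(m)$ bits.

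*Combining the samples.* Let $B$ be any family of at most $k$ sets. Let $y_v(e)$ indicate that the members of $B$ in shard $v$ miss $e$. For $J\subseteq[t]$, put $f_J=\mathbb E_{e\in U}\prod_{v\in J}y_v(e)$. Then $f_{[t]}$ is the fraction of $U$ that $B$ leaves uncovered, and
$$\Big|\sum_{J\subseteq[t]}(-2)^{|J|}f_J\Big|=\Big|\mathbb E_{e\in U}\prod_v(1-2y_v(e))\Big|\le1 .$$
Every proper subset $J$ lies in some view, so the board determines $f_J$ to within $3^{-t}$. Solving for $f_{[t]}$ gives an estimate with error at most
$$2^{-t}+3^{-t}\sum_J2^{|J|-t}=2\cdot2^{-t}.$$
Choose the family with the smallest estimate. An optimal cover is one of the candidates, so the chosen family leaves at most a fraction $4\cdot2^{-t}$ of $U$ uncovered. Its holders announce the newly covered elements.

Since OPT is unknown, try $k=1,2,4,\dots$, starting from the full universe each time. Run $h$ phases, stopping early if nothing remains uncovered. Abandon the attempt if a phase does not achieve the stated reduction. The first successful attempt has $k<2\,\mathrm{OPT}$. It chooses at most $4h\,\mathrm{OPT}$ sets and leaves at most $n/2^{(t-2)h}$ elements. Finally, write all projections on these elements and cover them optimally. □

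For constant $\delta>0$ and $m\ge n$, taking $t=\lceil\delta\log n\rceil+2$ and $h=\lceil1/\delta\rceil$ gives ratio $O(1/\delta)$ with $\tilde O(mn^{O(\delta)})$ bits and no randomness.
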